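# Sharp Validity Margins for Bayesian Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Bayesian recourse minimizes the worst posterior odds over a Wasserstein–Gaussian mixture ambiguity set, with a separate worst case for every candidate point. We determine how much posterior log-odds is needed when a single shift from this set acts on all applicants. Measure lengths in units of the smoothing bandwidth. Let $\varepsilon\le 1/32$ be the radius of the ambiguity set, let the action set $U\subset\mathbb R^p$ have radius $\delta$ and Gaussian width $w(U)$, and put $K=w(U)+\delta^2+\log(e/\alpha)$. For every Gaussian-smoothed population and every recourse method, a margin of order $\varepsilon K$ keeps the recourse valid for all but an $\alpha$ fraction of applicants. If only the means shift, order $\varepsilon\sqrt K$ suffices. For fixed $\alpha$, both orders are optimal for every action set with $K\gtrsim\log p$, and for $\ell_1$ balls of radius at least one. At a fixed budget, the margin is $O(\varepsilon\sqrt{\log p})$ under the $\ell_1$ cost, and $O(\varepsilon\sqrt{\log n})$ in any dimension for a kernel estimate with $n$ samples. The min-max certificate instead demands order $\varepsilon p$. We extend the guarantee to refitted mixture classifiers and determine the accuracy that the refit must have.

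## 1 Introduction

An applicant who is refused a loan may be told which changes would reverse the decision. Such advice is called a recourse (Wachter et al., 2018; Ustun et al., 2019). Following it takes time, during which the data drift and the lender updates its model. Many recourses do not survive the update (Rawal et al., 2020). The usual remedy is to send the applicant some distance past the decision boundary. Since the applicant pays for this safety margin, one wants to know how large it has to be.

Most existing guarantees start from an assumption on the future model. Upadhyay et al. (2021) bound the change in the parameters of a linear model, and Jiang et al. (2023) bound the change in the weights of a network. Turbal et al. (2026) and Jabbari (2026) hedge against a prescribed set of competing models. Stępka et al. (2025) sample from a given distribution of future models. Hamman et al. (2023) assume that the new model is Lipschitz and equals the old one in expectation. Kostrzewa and Zięba (2026) find experimentally that guarantees for parameter perturbations need not transfer to retraining.

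Nguyen et al. (2022) start from the data instead. They smooth labelled samples into Gaussian mixtures, define the Bayesian recourse as the feasible point with the best posterior odds, and model the future by moving every mixture component within a Wasserstein ball. They show how to evaluate the worst-case odds at a point. They do not determine what odds a recourse needs in order to survive. Moreover, their adversary chooses a new shift for each point, whereas an actual update is shared by all applicants. The quantity of interest is then the fraction of recourses that one update can invalidate.

This fraction is not controlled by the closeness of the two data distributions alone. Recourses are selected by an optimizer, so they may all land in a region that carries almost no data.

**Contributions.** We characterize the required margin in terms of the geometry of the action set.

- In Section 2, we formulate validity under a common shift. We show that the min-max certificate requires a margin proportional to the dimension.
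- In Section 3, we prove that the required margin is governed by $w(U)+\delta^2$, with matching lower bounds. The upper bound comes with a closed-form certificate. In high dimension, we also show that the plain Bayesian recourse competes with every other rule on every finite mixture.
- In Section 4, we allow the deployed classifier to be refitted, with parameters unrelated to the old ones. For kernel classifiers with $n$ centers and a fixed Euclidean budget, the necessary and sufficient fitting error is $\exp(-\Theta(\sqrt{\log n}))$. The sufficient error does not depend on the dimension.

The observation that one perturbation cannot be worst for all inputs underlies collective robustness certificates (Schuchardt et al., 2021; Chen et al., 2022). For $U=\{0\}$ and mean shifts, our upper bound is essentially the privacy-loss bound for Gaussian noise under a type-$\infty$ Wasserstein shift (Feldman et al., 2018). The new issue here is uniformity over actions. Jia et al. (2023), Jung and Gao (2026) and Lee and Ma (2026) compare integrated divergences between Gaussian mixtures with compactly supported mixing laws. Section 4 needs a bound on a local supremum, with no support assumption.

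**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The density of $\mathcal N(m,\Sigma)$ is $\phi(\cdot\,;m,\Sigma)$, the standard Gaussian density is $\phi$, and $Z\sim\mathcal N(0,I)$. The letters $C$ and $c$ denote large and small positive absolute constants, which may differ between occurrences.

## 2 Bayesian Recourse under a Common Shift

A *population* is an arbitrary law of a pair $(\xi,\hat Y)\in\mathbb R^p\times\{0,1\}$ in which both labels occur. Label 1 is favorable. The population *has $n$ atoms* if $\xi$ takes at most $n$ values, where $n\ge2$. In Nguyen et al. (2022), $\xi$ is uniform on $n$ samples and $\hat Y$ is the output of a black-box classifier.

We scale the smoothing bandwidth $\sigma$ to one. For general $\sigma$, read $\varepsilon/\sigma$ and $U/\sigma$ below. The smoothed densities and the posterior log-odds are

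$$f_y(x)=\mathbb E\big[\mathbf 1\{\hat Y=y\}\phi(x-\xi)\big],\qquad f=f_0+f_1,\qquad \ell=\log(f_1/f_0).$$

A point $x$ is accepted if $\ell(x)>0$, and we call $\ell(x)$ its *margin*. An applicant is a random point $X\sim f$. We write $X=\xi^\circ+Z$, where $\xi^\circ$ has the law of $\xi$ and is independent of $Z$.

The *action set* is a compact set $U\subset\mathbb R^p$ containing $0$. It need not be convex. Its radius and Gaussian width are

$$\delta=\max_{u\in U}\|u\|,\qquad w(U)=\mathbb E\max_{u\in U}u^\top Z .$$

**Definition 2.1 (Recourse rule).** A recourse rule is a possibly randomized map $R$ with $R(x)\in x+U$. The Bayesian recourse $R_{\rm Bayes}(x)$ is a maximizer of $\ell$ over $x+U$.

**Definition 2.2 (Shift).** An $\varepsilon$-shift $Q$ attaches to $(\xi,\hat Y)$ a random vector $v$ and a random symmetric matrix $D\succeq0$ with $\|v\|^2+\|D\|_F^2\le\varepsilon^2$. It replaces $f_y$ and $\ell$ by

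$$q_y(x)=\mathbb E\big[\mathbf 1\{\hat Y=y\}\,\phi\big(x;\xi+v,(I+D)^2\big)\big],\qquad \ell_Q=\log(q_1/q_0).$$

It is a *location shift* if $D=0$. A point $x$ is valid after the shift if $\ell_Q(x)>0$.

The Gaussian Wasserstein distance between $\mathcal N(\xi,I)$ and $\mathcal N(\xi+v,(I+D)^2)$ is $(\|v\|^2+\|D\|_F^2)^{1/2}$. Hence the $\varepsilon$-shifts are exactly the members of the type-$\infty$ ambiguity sets of Nguyen et al. (2022) with both radii equal to $\varepsilon$. Their robust objective is $F(x)=\sup_Q e^{-\ell_Q(x)}$, and $F(x)<1$ certifies validity. This certificate is expensive on every dataset of subexponential size.

**Proposition 2.3 (Margin demanded by the min-max certificate).** Suppose that the population has $n\le e^{p/5}$ atoms, $p\ge128$, $\delta\le\sqrt p/4$ and $\varepsilon\le1$. With probability at least $1-e^{-p/10}$, every $x\in X+U$ with $F(x)<1$ has $\ell(x)>\varepsilon p/64$.

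**Remark 2.4 (Scope).** We use one mixture for all applicants and draw the applicants from it, whereas Nguyen et al. (2022) sample a local mixture for each input. Our future classifier is the Bayes rule of the shifted mixture or, in Section 4, of a mixture fitted to it. The shift may depend on the population and on the recourse rule, but not on the realized applicant.

## 3 Validity Margins

Fix a failure probability $\alpha\in(0,1)$ and define

$$K_U=w(U)+\delta^2+\log(e/\alpha),\qquad K_n=\delta\sqrt{\log n}+\delta^2+\log(e/\alpha).$$

### 3.1 Sufficient and Necessary Margins

**Theorem 3.1 (Sufficient margin).** Fix any population and any $\varepsilon$-shift with $0<\varepsilon\le1/32$. Let $K=K_U$, or $K=\min\{K_U,K_n\}$ if the population has $n$ atoms. With probability at least $1-\alpha$, every $x\in X+U$ with

$$\ell(x)\ge C\varepsilon K$$

is valid after the shift. For a location shift, $\ell(x)\ge C\varepsilon\sqrt K$ suffices.

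Theorem 3.1 holds for all feasible points simultaneously, so it applies to every recourse method. It requires no bound on the support of $\xi$ or on the Lipschitz constant of $\ell$. The table gives the orders of the sufficient margins for fixed $\delta$ and $\alpha$.

| Actions and population | General shift | Location shift |
|---|---|---|
| $\ell_1$ ball, any population | $\varepsilon\sqrt{\log p}$ | $\varepsilon(\log p)^{1/4}$ |
| $s$ actionable features, any population | $\varepsilon\sqrt s$ | $\varepsilon s^{1/4}$ |
| $\ell_2$ ball, any population | $\varepsilon\sqrt p$ | $\varepsilon p^{1/4}$ |
| any action set, $n$ atoms | $\varepsilon\sqrt{\log n}$ | $\varepsilon(\log n)^{1/4}$ |

Replacing $\alpha$ by $\alpha/M$ gives the same guarantee inside any subgroup of probability $1/M$, such as the rejected applicants. This adds only $\log M$ to $K$.

The next theorem shows that the width is the correct parameter for each individual action set.

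**Theorem 3.2 (Necessary margin).** Suppose that one of the following holds.

- (a) $U$ is arbitrary and $J:=w(U)+\delta^2\ge C\log(2p)$.
- (b) $U$ contains $\delta e_1,\dots,\delta e_p$, where the $e_j$ are the coordinate vectors. Moreover $\delta\ge1$, $2\le n\le p$ and $J:=\delta\sqrt{\log n}+\delta^2\ge C$.

Then for every $t\in[1,cJ]$ there are a population, with $n$ atoms in case (b), and an event $E$ of probability at least $4/5$ with the following properties.

1. On $E$, the applicant is rejected and has a recourse with margin at least $t$.
2. There is a shift of radius $Ct/J$ after which, on $E$, no point of $X+U$ is valid.
3. There is a location shift of radius $Ct/\sqrt J$ with the same effect.

For fixed $\alpha\le1/2$, the largest radius that a margin $t\in[1,cJ]$ withstands on all these populations is therefore $\Theta(t/J)$. For location shifts and $t\le c\sqrt J$, it is $\Theta(t/\sqrt J)$. Case (b) with $n=p$ covers the $\ell_1$ ball, whose width is of order $\delta\sqrt{\log p}$. No other choice of recourse avoids the lower bound, because the shift invalidates the entire feasible set.

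We can also compare rules on a fixed population. Define the worst-case failure rate

$$\mathrm{Fail}_\varepsilon(R)=\sup_{\varepsilon\text{-shifts }Q}\mathbb P\big(\ell_Q(R(X))\le0\big).$$

**Theorem 3.3 (Comparison with every rule).** Suppose that the population has $n$ atoms, $p\ge C(\log n+\delta^2+\log(e/\alpha))$ and $0<\varepsilon\le1/32$. Let $K=\min\{K_U,K_n\}$. Then every recourse rule $R$ satisfies

$$\mathrm{Fail}_{c\varepsilon/K}(R_{\rm Bayes})\le3\,\mathrm{Fail}_\varepsilon(R)+2\alpha .$$

The Bayesian recourse does not use $\varepsilon$. Nevertheless, it competes with the best rule designed for $\varepsilon$, after a loss in the radius that is bounded independently of $p$.

### 3.2 Sketch of Proofs

The upper bound rests on a certificate that can be computed from three evaluations of $f$. Define

$$k(x,u)=\log\frac{f(x)f(x+2u)}{f(x+u)^2}+2\|u\|^2+\log\frac{10}{\alpha}.$$

The first term plus $\|u\|^2$ is the order-two Rényi divergence between the posteriors of $\xi$ at $x+u$ and at $x$. It measures how far the action moves the posterior.

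**Proposition 3.4 (Closed-form certificate).** Fix an $\varepsilon$-shift with $0<\varepsilon\le1/32$. With probability at least $1-\alpha$, every $u\in\mathbb R^p$ with $\ell(X+u)\ge0$ satisfies

$$\ell_Q(X+u)\ge\tfrac12\ell(X+u)-16\varepsilon\,k(X,u),\qquad q_1(X+u)\ge e^{-k(X,u)}f(X+u).$$

For a location shift, $k$ can be replaced by $\sqrt k$ in the first inequality.

Thus $\ell(x+u)>32\varepsilon k(x,u)$ is a validity constraint that needs no inner optimization. Theorem 3.1 follows once $k$ is bounded on $U$.

**Lemma 3.5 (Movement of the posterior).** With probability at least $1-\alpha$, all $u\in U$ satisfy $k(X,u)\le CK_U$ and $f(X+u)\ge e^{-CK_U}f(X)$. If the population has $n$ atoms, then with probability at least $1-\alpha$, all $u\in U$ satisfy $k(X,u)\le CK_n$.

For the lower bound, we construct components that most applicants can reach, but only in a far tail along one common direction. A small shift in that direction then affects all of these applicants together. A *location mixture* is a probability density of the form $\mu*\phi$.

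**Lemma 3.6 (Reachable tails).** There is an absolute constant $c_0>0$ with the following property. Under either hypothesis of Theorem 3.2, there are a unit vector $\theta$, a number $\Delta\ge\delta+c_0\sqrt J$, and location mixtures $g_0,g_1$ with centers in $\theta^\perp$ and $\Delta\theta+\theta^\perp$, respectively, such that

$$\mathbb P_{X\sim g_0}\Big(\max_{u\in U}\frac{g_1(X+u)}{g_0(X+u)}\ge e^{c_0J}\Big)\ge0.9 .$$

In case (b), the two mixtures have at most $n$ centers in total.

For a general action set, the centers and weights come from a Poisson process. This device is borrowed from the functional representation lemma of Li and El Gamal (2018). Complete proofs are in Appendix A.

## 4 Refitted Classifiers

A decision maker does not know the shifted distribution and must estimate it. A *fitted model* is a pair $(\tilde q_0,\tilde q_1)$ of nonnegative Gaussian mixtures, of total mass one, whose components have covariance $\succeq I$. It accepts $x$ if $\tilde q_1(x)>\tilde q_0(x)$. Its error is

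$$\eta=\|\tilde q_0-q_0\|_{L^1}+\|\tilde q_1-q_1\|_{L^1}.$$

We assume no relation between its parameters and those of the population.

### 4.1 Required Accuracy

**Theorem 4.1 (Validity after refitting).** Fix an $\varepsilon$-shift with $0<\varepsilon\le1/32$ and a fitted model. Suppose that one of the following holds.

- (a) $K=K_U$ and $\eta\le\exp\big(-CK\log(2+\delta\sqrt p/K)\big)$.
- (b) The population has $n$ atoms, the fitted model has at most $n$ centers and identity covariances, $K=K_n$, and $\eta\le e^{-CK}$.

Then, with probability at least $1-\alpha$, the fitted model accepts every $x\in X+U$ with $\ell(x)\ge2+C\varepsilon K$. For a location shift, $\ell(x)\ge2+C\varepsilon\sqrt K$ suffices.

Conversely, for the population in Theorem 3.2 and no shift at all, there is a fitted model with the same centers, identity covariances and $\eta\le e^{-cJ}$ that rejects every point.

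For a Euclidean ball, the logarithm in (a) is bounded. Both exponents are then optimal up to constants, for fixed $\alpha$ and in the ranges of Theorem 3.2. For fixed $\delta$ and $\alpha$, part (b) asks only for error $n^{-o(1)}$, whatever the dimension.

### 4.2 Sketch of Proofs

The difference $h=(\tilde q_1-\tilde q_0)-(q_1-q_0)$ is a signed mixture. It can be small in $L^1$ through cancellation while its coefficients are large, so the componentwise argument of Section 3 does not apply. We prove two maximal inequalities that carry smallness in $L^1$ over to whole feasible sets.

**Proposition 4.2 (Arbitrary mixtures).** Let $h=\mu*\phi$, where $\mu$ is a signed measure with $|\mu|(\mathbb R^p)\le2$. Let $L\ge w(U)+\delta^2+1$. If $\|h\|_{L^1}\le\exp(-CL\log(2+\delta\sqrt p/L))$, then

$$\int\max_{u\in U}|h(x+u)|\,dx\le e^{-L}.$$

**Proposition 4.3 (Mixtures near a finite set).** Let $\mathcal A$ be a set of at most $2n$ points containing the support of $\xi$. Let $h=\int\phi(\cdot\,;m_j,I+B_j)\,\mu(dj)$, where $|\mu|$ has mass at most 2, $B_j\succeq0$, $\|B_j\|_F\le1/10$, and each $m_j$ is within distance 1 of a point $a_j\in\mathcal A$. Let $L\ge\delta\sqrt{\log n}+\delta^2+1$. If $\|h\|_{L^1}\le e^{-CL}$, then with probability at least $1-Ce^{-L}$,

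$$\max_{\|u\|\le\delta}\frac{|h(X+u)|}{f(X+u)}\le e^{-L}.$$

The first proof treats the low and high orders of a Taylor expansion separately. The second splits $X$ into two conditionally independent observations, as in stochastic localization and data fission (Eldan, 2013; Leiner et al., 2025). After conditioning on the first observation, the relevant centers and the rescaled action both have norm $O(\sqrt L)$. An interpolation inequality and the dimension-free Harnack argument of Wang (1997) then finish the proof. Details are in Appendix B.

**Conclusions.** Under a common Wasserstein–Gaussian mixture shift, the margin that a recourse needs is set by the width and radius of the action set. The same quantity controls the accuracy needed when the classifier is refitted. Two gaps remain. For non-Euclidean action sets, the exponent in Theorem 4.1(a) can exceed our lower bound by a factor $O(\log p)$. Theorem 3.2 does not cover every action set with $w(U)+\delta^2<C\log(2p)$. We have not optimized the constants or tested the certificate numerically, and we make no claim about retrained classifiers outside the mixture family.

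## A Proofs of Sections 2 and 3

The standard facts (G1)–(G4) and Lemmas C.1 and C.2 are collected in Appendix C. Replacing $\alpha$ by a constant fraction of $\alpha$ changes $K_U$ and $K_n$ by at most a constant factor. We use this when intersecting events.

Let $\omega=(\xi,\hat Y,v,D)$, and denote posterior expectation by $\mathbb E_x[\psi]=\mathbb E[\psi(\omega)\phi(x-\xi)]/f(x)$. For nonnegative $\psi$, Fubini's theorem gives

$$\int f(x)\,\mathbb E_x[\psi(\omega,x-\xi)]\,dx=\mathbb E\,\psi(\omega,Z),\tag{1}$$

where $Z$ is independent of $\omega$. Define $W(z)=\log\big(\phi(z;v,(I+D)^2)/\phi(z)\big)$. Then

$$q_y(x)/f(x)=\mathbb E_x\big[\mathbf 1\{\hat Y=y\}e^{W(x-\xi)}\big].\tag{2}$$

If $v=0$ and $D=\varepsilon\theta\theta^\top$ with $\|\theta\|=1$ and $\varepsilon\le1$, then

$$W(z)=-\log(1+\varepsilon)+\tfrac12\big(1-(1+\varepsilon)^{-2}\big)(\theta^\top z)^2\ge\varepsilon\big(\tfrac38(\theta^\top z)^2-1\big).\tag{3}$$

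We have $f(x+u)/f(x)=e^{-\|u\|^2/2}\,\mathbb E_x e^{u^\top(\xi-x)}$. The posterior at $x+u$ has density $r=e^{u^\top\xi}/\mathbb E_xe^{u^\top\xi}$ with respect to the posterior at $x$. Therefore

$$\kappa(x,u):=\log\mathbb E_xr^2=\log\frac{f(x)f(x+2u)}{f(x+u)^2}+\|u\|^2\ge0,$$

and $k=\kappa+\|u\|^2+\log(10/\alpha)>2$. By the Cauchy–Schwarz inequality,

$$\mathbb E_{x+u}[\psi]\le\big(e^{\kappa(x,u)}\,\mathbb E_x[\psi^2]\big)^{1/2}.\tag{4}$$

**Proof of Proposition 2.3.** For every vector $a$ we have $\mathbb Ee^{-3\|Z+a\|^2/2}\le2^{-p}$. Hence $\mathbb P(\|Z+a\|^2\le p/4)\le e^{3p/8}2^{-p}\le e^{-0.3p}$. By a union bound, with probability at least $1-e^{-p/10}$ all atoms are at distance at least $\sqrt p/2$ from $X$. They are then at distance at least $\sqrt p/4$ from every $x\in X+U$.

Given such an $x$, stretch each unfavorable component in the direction of $x-\xi$. By (3), this multiplies $f_0(x)$ by at least $\exp(\varepsilon(3p/128-1))\ge e^{\varepsilon p/64}$. Thus $\log F(x)\ge\varepsilon p/64-\ell(x)$. ∎

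**Proof of Proposition 3.4.** We begin with a deterministic bound. Suppose that $\ell(x)\ge0$ and that

$$\mathbb E_xe^{\lambda|W(x-\xi)|}\le e^{\lambda\tau}\quad\text{for some }\lambda\ge2.\tag{5}$$

Put $P_y=f_y(x)/f(x)$. Apply Hölder's inequality to (2) for $y=0$, and Jensen's inequality conditionally on $\hat Y=1$ for $y=1$. This gives

$$q_0(x)/f(x)\le P_0^{1-1/\lambda}e^{\tau},\qquad q_1(x)/f(x)\ge P_1^{1+1/\lambda}e^{-\tau}.$$

Since $P_1\ge1/2$ and $P_0P_1\ge e^{-\ell(x)}/4$, we obtain

$$\ell_Q(x)\ge\tfrac12\ell(x)-2\tau-\lambda^{-1}\log4,\qquad q_1(x)\ge2^{-3/2}e^{-\tau}f(x).\tag{6}$$

*General shifts.* Take the function $a$ from Lemma C.1. By (1) and Markov's inequality, $\mathbb E_Xe^{a(X-\xi)/8}\le2/\alpha$ with probability at least $1-\alpha$. On this event, (4) gives

$$\mathbb E_{X+u}e^{a(X-\xi)/16}\le(2e^\kappa/\alpha)^{1/2}\quad\text{for all }u.$$

By Lemma C.1, condition (5) holds at $x=X+u$ with

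$$\lambda=\frac1{16\varepsilon},\qquad\tau=\varepsilon\big(8\kappa+8\log(2/\alpha)+3\|u\|^2+1\big).$$

These values satisfy $2\tau+\lambda^{-1}\log4\le16\varepsilon k$.

*Location shifts.* Put $V=|v^\top(X-\xi)|/\varepsilon$. By (1) and (G2), $\mathbb E_Xe^{V^2/4}\le2/\alpha$ with probability at least $1-\alpha$. On this event, (4) gives $\mathbb E_{X+u}e^{V^2/8}\le e^{k/2}$ for all $u$. Since $\|u\|\le\sqrt k$,

$$|W(X+u-\xi)|\le\varepsilon V+\varepsilon\|u\|+\frac{\varepsilon^2}2\le\frac{\varepsilon V^2}{4\sqrt k}+2\varepsilon\sqrt k+\frac{\varepsilon^2}2 .$$

Thus (5) holds with $\lambda=\sqrt k/(2\varepsilon)$ and $\tau=3\varepsilon\sqrt k+\varepsilon^2/2$. These values satisfy $2\tau+\lambda^{-1}\log4\le8\varepsilon\sqrt k$.

In both cases $\tau\le k/4$, so $2^{-3/2}e^{-\tau}\ge e^{-k}$. The claims follow from (6). ∎

**Proof of Lemma 3.5.** Let $N(z)=\max_{u\in U}|u^\top z|$. For any point $z_0$,

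$$\kappa(x,u)=\log\mathbb E_xe^{2u^\top(\xi-z_0)}-2\log\mathbb E_xe^{u^\top(\xi-z_0)}.$$

Applying Jensen's inequality to the second term yields

$$\max_{u\in U}\kappa(x,u)\le2\log\mathbb E_xe^{2N(\xi-z_0)}.\tag{7}$$

The function $N$ is $\delta$-Lipschitz, and $\mathbb EN(Z)\le2w(U)$ because $0\in U$. By (1), (G1) and Markov's inequality, with probability at least $1-\alpha$,

$$\log\mathbb E_Xe^{2N(\xi-X)}\le4w(U)+2\delta^2+\log(1/\alpha).$$

Taking $z_0=X$ in (7) bounds $k$. On the same event, Jensen's inequality gives

$$\log\frac{f(X+u)}{f(X)}\ge-\mathbb E_XN(\xi-X)-\frac{\delta^2}2\ge-CK_U.$$

Now suppose that there are $n$ atoms. Lemma C.2 shows that, with probability at least $1-\alpha$,

$$\log\mathbb E_Xe^{\|\xi-\xi^\circ\|^2/32}\le L_0:=\log(128n^2/\alpha^2).\tag{8}$$

We may assume $\delta>0$. For $s=\min\{1,\delta/\sqrt{L_0}\}$, use the inequality $2\delta y\le sy^2/32+32\delta^2/s$ and Jensen's inequality. They give

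$$\log\mathbb E_Xe^{2\delta\|\xi-\xi^\circ\|}\le sL_0+32\delta^2/s\le33(\delta\sqrt{L_0}+\delta^2)\le CK_n .$$

Taking $z_0=\xi^\circ$ in (7) completes the proof. ∎

**Proof of Theorem 3.1.** Apply Proposition 3.4 and the relevant part of Lemma 3.5, each with $\alpha/2$ in place of $\alpha$. ∎

**Proof of Lemma 3.6.** Write $w=w(U)$ in case (a) and $w=\delta\sqrt{\log n}$ in case (b), so that $J=w+\delta^2$.

*Large radius.* Suppose that $w<256\delta^2$. Then $\delta^2\ge J/257$ is large. Choose $u\in U$ with $\|u\|=\delta$, and put $\theta=u/\delta$, $\Delta=3\delta/2$, $g_0=\phi$ and $g_1=\phi(\cdot-\Delta\theta)$. Then

$$\log\frac{g_1(X+u)}{g_0(X+u)}=\tfrac32\delta\,\theta^\top X+\tfrac38\delta^2,$$

which is at least $\delta^2/4$ with probability at least $0.9$.

In the remaining cases $w\ge256\delta^2$, so $w\ge J/2$ is large. Take $\theta=e_1$ and $\Delta=\sqrt w/4$. Then $\delta+2\le\Delta/2$, which gives the required lower bound on $\Delta$. On the event $X_1\ge-2$, which has probability at least $0.97$,

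$$\Delta(X_1+u_1)-\Delta^2/2\ge-w/16\quad\text{for all }u\in U.\tag{9}$$

*Case (b).* Let $g_0=\phi$. Let $g_1$ be the uniform mixture with centers $\Delta e_1+ae_j$ for $2\le j\le n$, where $a=\sqrt{2\log(n-1)}$. Here $\sqrt{\log n}\ge256$, so with probability at least $0.99$ some index $2\le j\le n$ has $X_j\ge a-1/2$. Keeping only this component and using (9),

$$\log\frac{g_1(X+\delta e_j)}{g_0(X+\delta e_j)}\ge-\frac w{16}+a(X_j+\delta-a)\ge-\frac w{16}+\frac{a\delta}2\ge\frac w4 .$$

*Case (a).* Write $x=(x_1,y)$, $X=(X_1,Y)$ and $u=(u_1,u')$, with $y,Y,u'\in\mathbb R^d$ and $d=p-1$. The inequality $w\le\delta\sqrt p$ gives $p\ge256w$, so $d$ is large. Let $g_0(x)=\phi(x_1)\phi(y;0,2I)$. This is the location mixture with centers $(0,z)$, where $z\sim\mathcal N(0,I_d)$.

The posterior of $z$ given $y$ is $\mathcal N(y/2,I/2)$. Its density with respect to the prior is

$$r(z,y)=\frac{\phi(y-z)}{\phi(y;0,2I)}=2^{d/2}e^{-\|y-z\|^2/2+\|y\|^2/4},$$

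and it satisfies

$$\log r(z,y+u')=\log r(z,y)+u'^\top(z-y/2)-\|u'\|^2/4.\tag{10}$$

Let $M(z)=\max_{u\in U}u'^\top z$. Under $\mathcal N(0,I_d)$, its mean is at least $w-\delta$, and its variance is at most $\delta^2$ by (G1). Its median is therefore at least $w-2\delta\ge w/\sqrt2$. Hence the set

$$A_y=\{z:M(z-y/2)\ge w/2\}$$

has posterior probability at least $1/2$.

Independently of $X\sim g_0$, draw a Poisson process $(T_i,z_i)$ on $[1,e^{2d}]\times\mathbb R^d$ with intensity $dT\,\phi(z)dz$. Put $S=\sum_i1/T_i$, so that $\mathbb ES=2d$. If $\|y\|^2\le4d$, then $20r(z,y)\le e^{2d}$ for all $z$. The number of points with

$$z_i\in A_y\quad\text{and}\quad T_i\le20\,r(z_i,y)\tag{11}$$

is then Poisson with mean $\int_{A_y}(20r(z,y)-1)_+\phi(z)\,dz\ge9$.

We have $\mathbb P(S>200d)\le0.01$ and $\mathbb P(\|Y\|^2>4d)\le0.01$. Thus, with probability at least $0.9$, three events occur together: $X_1\ge-2$, $S\le200d$, and some point satisfies (11) at $y=Y$. By Fubini's theorem, we can fix a realization of the process for which this has probability at least $0.9$ over $X$. Define

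$$g_1(x)=\phi(x_1-\Delta)\sum_i\frac{\phi(y-z_i)}{S\,T_i}.$$

Take a point satisfying (11) and an action $u$ attaining $M(z_i-Y/2)$. Keeping only component $i$ and using (9) and (10),

$$\log\frac{g_1(X+u)}{g_0(X+u)}\ge-\frac w{16}-\log(4000d)+\frac w2-\frac{\delta^2}4\ge\frac w4 .$$

The last step uses $w\ge J/2$ and $J\ge C\log(2p)$. ∎

**Proof of Theorem 3.2.** Take $g_0,g_1,\theta,\Delta$ from Lemma 3.6, and let $\gamma=e^{-c_0J/2}$. Define a population by

$$f_1=\gamma g_1/N_0,\qquad f_0=(g_0+\gamma e^{-t-1}g_1)/N_0,\qquad N_0=1+\gamma+\gamma e^{-t-1}.\tag{12}$$

Let $E$ be the event that the inequality in Lemma 3.6 holds, $|\theta^\top X|\le2$, and $\gamma g_1(X)<g_0(X)$. Under $g_0$, the last condition fails with probability at most $\gamma$, by Markov's inequality. Since $f\ge g_0/N_0$, we have $\mathbb P(E)\ge(0.85-\gamma)/(1+2\gamma)\ge4/5$.

On $E$ we have $\ell(X)<0$. Choose $c$ small enough that $t+1\le c_0J/2$. Then

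$$\max_{x\in X+U}\ell(x)\ge-\log\big(e^{-c_0J/2}+e^{-t-1}\big)\ge t,$$

which proves the first claim. Also on $E$, every $x\in X+U$ satisfies

$$\Delta-\theta^\top x\ge c_0\sqrt J-2\ge c_0\sqrt J/2 .$$

For the second claim, apply $D=\varepsilon\theta\theta^\top$ to the unfavorable copy of $g_1$ in (12). By (3),

$$\ell_Q(x)\le t+1-\varepsilon(3c_0^2J/32-1).$$

This is negative for $\varepsilon=Ct/J$, and this radius is at most $1/32$ when $c$ is small enough.

For the third claim, translate the favorable class by $\varepsilon\theta$. This multiplies $f_1(x)$ by $\exp(-\varepsilon(\Delta-\theta^\top x)-\varepsilon^2/2)$. Since $\ell\le t+1$ everywhere,

$$\ell_Q(x)\le t+1-\varepsilon c_0\sqrt J/2,$$

which is negative for $\varepsilon=Ct/\sqrt J$. ∎

**Proof of Theorem 3.3.** Let $E$ be the event that (8) holds with $\alpha/2$ in place of $\alpha$ and that $\|Z\|\ge3\sqrt p/4$. By (G1) and the assumption on $p$, we have $\mathbb P(E)\ge1-\alpha$. On $E$, the proof of Lemma 3.5 gives $\kappa\le CK_n$ on $U$. Jensen's inequality and (4) then give, for every $x\in X+U$,

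$$\mathbb E_x\|\xi-\xi^\circ\|^2\le64\log\mathbb E_xe^{\|\xi-\xi^\circ\|^2/64}\le C\big(\log n+\delta^2+\log(e/\alpha)\big).$$

Suppose that $E$ holds and that $x=R(X)$ has $\ell(x)\le\varepsilon/8$. Then $f_0(x)/f(x)\ge1/3$. Hence $m_0=\mathbb E_x[\xi\mid\hat Y=0]$ satisfies $\|m_0-\xi^\circ\|^2\le3\mathbb E_x\|\xi-\xi^\circ\|^2$. By the assumption on $p$,

$$\|x-m_0\|\ge\|Z\|-\delta-\|m_0-\xi^\circ\|\ge\sqrt p/2 .$$

Translate the unfavorable class by $\varepsilon\theta$, where $\theta$ is an independent uniform unit vector. Jensen's inequality gives

$$\ell_Q(x)\le\ell(x)-\varepsilon\,\theta^\top(x-m_0)+\varepsilon^2/2\le\varepsilon\big(9/64-\theta^\top(x-m_0)\big).$$

The density of $\sqrt p\,\theta_1$ is at most $(2\pi)^{-1/2}<0.4$. The right side is therefore negative with probability at least $1/2-0.4\cdot9/32>1/3$. Averaging over $\theta$ shows that

$$\mathbb P\big(\ell(R(X))\le\varepsilon/8\big)\le3\,\mathrm{Fail}_\varepsilon(R)+\alpha .$$

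On the other hand, Theorem 3.1 gives

$$\mathrm{Fail}_{c\varepsilon/K}(R_{\rm Bayes})\le\mathbb P\big(\ell(R_{\rm Bayes}(X))\le\varepsilon/8\big)+\alpha .$$

Since $\ell(R_{\rm Bayes}(X))\ge\ell(R(X))$, the claim follows. ∎

## B Proofs of Section 4

In the first two proofs, $\eta$ denotes $\|h\|_{L^1}\le1$.

**Proof of Proposition 4.2.** The function $h$ extends to an entire function. It therefore suffices to bound $\sum_{m\ge0}I_m$, where

$$I_m=\frac1{m!}\int\max_{u\in U}|\partial_u^mh(x)|\,dx .$$

Let $M=\lceil10L\rceil$.

*High orders.* With $N$ as in the proof of Lemma 3.5, every complex $\zeta$ and every $u\in U$ satisfy

$$|\phi(z+\zeta u)|\le\phi(z)\exp\big(|\zeta|N(z)+|\zeta|^2\delta^2/2\big).$$

Cauchy's estimate on the circle $|\zeta|=e$, followed by (G1), gives

$$I_m\le2e^{-m}\exp\big(2e\,w(U)+e^2\delta^2\big)\le e^{8L-m}.$$

Hence $\sum_{m>M}I_m\le e^{-L}/2$.

*Low orders.* Let $\mathrm{He}_m$ be the monic Hermite polynomial of degree $m$, so that $\mathbb E\,\mathrm{He}_m(Z_1)^2=m!$. For a unit vector $\theta$,

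$$\|\partial_\theta^{2m}h\|_{L^1}\le2\,\mathbb E|\mathrm{He}_{2m}(Z_1)|\le2\sqrt{(2m)!}\le2^{m+1}m!.$$

Apply (G4) on the lines parallel to $\theta$, and integrate over these lines using the Cauchy–Schwarz inequality. We obtain

$$\|\partial_\theta^mh\|_{L^1}\le3\sqrt\eta\;2^{m/2}\sqrt{m!}.\tag{13}$$

For a homogeneous polynomial $T$ of degree $m$, Gaussian integration by parts gives $m!\,T(\theta)=\mathbb E[T(Z)\mathrm{He}_m(\theta^\top Z)]$. By the Cauchy–Schwarz inequality and (G3),

$$\max_{\|\theta\|=1}|T(\theta)|\le3^m\,\mathbb E|T(Z)|/\sqrt{m!}.$$

Apply this to $T(u)=\partial_u^mh(x)$, integrate over $x$, and use (13) together with $\mathbb E\|Z\|^m\le(p+m)^{m/2}$. For $m\le M$, this yields

$$I_m\le3\sqrt\eta\,A^m/m!,\qquad A=5\delta\sqrt{p+M}.$$

Since $\delta^2\le L$, we have $A\le M(2+\delta\sqrt p/L)$. Consequently

$$\sum_{m\le M}I_m\le3\sqrt\eta\;e^M(2+\delta\sqrt p/L)^M,$$

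which is at most $e^{-L}/2$ under the hypothesis on $\eta$. ∎

**Proof of Proposition 4.3.** Put $s=10^{-4}L/(L+\log n)$ and $\rho=\sqrt{1-s}$. The assumption on $L$ gives

$$s\le10^{-4},\qquad s\log n\le L,\qquad\delta^2/s\le CL.\tag{14}$$

We will discard a fixed number of events, each of probability at most $2e^{-L}$.

*Step 1: splitting the observation.* Write $Z=\rho Z'+\sqrt s\,Z''$ with independent standard Gaussian vectors $Z',Z''$, and let $Y=\rho\xi^\circ+Z'$. Then

$$X=\rho Y+\sqrt s\,(\sqrt s\,\xi^\circ+Z''),$$

and $Z''$ is independent of $(\xi^\circ,Y)$. Let $f^\flat$ be the density of $Y$. For a function $g$ on $\mathbb R^p$, define

$$g^\sharp(y,y')=g(\rho y+\sqrt s\,y')\,\phi(\sqrt s\,y-\rho y').$$

The change of variables is orthogonal, so $\|g^\sharp\|_{L^1}=\|g\|_{L^1}$.

If $g=\phi(\cdot\,;m_j,I+B_j)$, then $g^\sharp$ is a Gaussian density with mean $(\rho m_j,\sqrt s\,m_j)$. Its covariance has diagonal blocks $I+\rho^2B_j$ and $I+sB_j$, and off-diagonal block $\rho\sqrt s\,B_j$. Conditioning on the first variable gives

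$$g^\sharp(y,y')=\phi_j^\flat(y)\,\phi\big(y';\sqrt s\,(m_j+\psi_j(y)),\,I+\Gamma_j\big),$$

where

$$\phi_j^\flat=\phi(\cdot\,;\rho m_j,I+\rho^2B_j),\quad\psi_j(y)=\rho B_j(I+\rho^2B_j)^{-1}(y-\rho m_j),\quad\Gamma_j=sB_j(I+\rho^2B_j)^{-1}.$$

Given $(\xi^\circ,Y)$, define

$$H(z)=\frac{h^\sharp(Y,\sqrt s\,\xi^\circ+z)}{f^\flat(Y)\phi(z)},\qquad G(z)=\frac{f^\sharp(Y,\sqrt s\,\xi^\circ+z)}{f^\flat(Y)\phi(z)}.$$

Then

$$\frac{h(X+u)}{f(X+u)}=\frac{H(Z''+u/\sqrt s)}{G(Z''+u/\sqrt s)}.\tag{15}$$

Put $\nu(dj)=\phi_j^\flat(Y)\mu(dj)/f^\flat(Y)$ and $b_j=\sqrt s\,(m_j-\xi^\circ+\psi_j(Y))$. With $\zeta_j\sim\mathcal N(b_j,\Gamma_j)$, we have $H=H_1$, where

$$H_r(z)=\int\mathbb E_{\zeta_j}\exp\big(r\zeta_j^\top z-r^2\|\zeta_j\|^2/2\big)\,\nu(dj).$$

Below, $\|\cdot\|_q$ denotes the $L^q$ norm under the standard Gaussian measure. Since $\mathbb E\|H\|_1=\eta$, we may assume $\|H\|_1\le e^L\eta$.

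*Step 2: bounding the centers.* Apply Lemma C.2 to $Y$ and the set $\rho\mathcal A$. We may assume

$$\int e^{\rho^2\|a_j-\xi^\circ\|^2/32}\,|\nu|(dj)\le32n^2e^{2L}.$$

Under $\phi_j^\flat$, the vector $\psi_j$ is centered Gaussian with second moment at most $\|B_j\|_F^2\le1/4$. By (G2) and Markov's inequality, we may also assume

$$\int e^{\|\psi_j(Y)\|^2}|\nu|(dj)\le3e^L.$$

Now $\|b_j\|^2\le3s(\|a_j-\xi^\circ\|^2+1+\|\psi_j(Y)\|^2)$. Set $\lambda=1632s/\rho^2\le1/2$. Hölder's inequality and (14) give

$$\int e^{17\|b_j\|^2}|\nu|(dj)\le e\,(32n^2e^{2L})^\lambda(3e^L)^{1-\lambda}\le e^{CL}.\tag{16}$$

*Step 3: interpolation.* Fix $j$, drop it from the notation, and let $1\le r\le4$. The third moment in $z$ of the integrand defining $H_r$ equals

$$\mathbb E\exp\Big(r^2\sum_{1\le i<l\le3}\zeta^{(i)\top}\zeta^{(l)}\Big),$$

where the $\zeta^{(i)}$ are independent copies of $\zeta$. By the arithmetic–geometric mean inequality, it is at most $\mathbb E\exp(\tau\zeta^{(1)\top}\zeta^{(2)})$ with $\tau=3r^2\le48$. Expanding around $b$ and separating the linear and bilinear terms by the Cauchy–Schwarz inequality bounds this by

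$$\exp\big(\tau\|b\|^2+2\tau^2b^\top\Gamma b\big)\det(I-4\tau^2\Gamma^2)^{-1/4}\le2e^{49\|b\|^2}.$$

Here we used $\|\Gamma\|_F\le10^{-5}$. By Minkowski's inequality and (16), $\|H_r\|_3\le e^{CL}$.

The Gaussian inner product of $H_r$ and $H_{r'}$ is

$$\iint\mathbb E\exp(rr'\zeta_j^\top\zeta'_l)\,\nu(dj)\nu(dl),$$

where $\zeta'_l$ is an independent copy of $\zeta_l$. It depends only on the product $rr'$. Hölder's inequality therefore gives

$$\|H_2\|_2^2=\int H_1H_4\,\phi\le\|H_1\|_1^{1/2}\|H_1\|_3^{1/2}\|H_4\|_3\le e^{CL}\sqrt\eta.\tag{17}$$

*Step 4: the supremum.* Let $V$ be a fresh standard Gaussian vector. Direct integration gives $H(z)=\mathbb E_VH_2(z/2+\sqrt3\,V/2)$. Translating $V$, we find for every vector $y$ that

$$H(z+y)=\mathbb E_V\Big[H_2(z/2+\sqrt3\,V/2)\,e^{y^\top V/\sqrt3-\|y\|^2/6}\Big].$$

By the Cauchy–Schwarz inequality,

$$H(z+y)^2\le e^{\|y\|^2/3}\,\mathbb E_VH_2(z/2+\sqrt3\,V/2)^2.$$

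The last expectation does not depend on $y$. Using (14) and (17),

$$\mathbb E_{Z''}\max_{\|u\|\le\delta}H(Z''+u/\sqrt s)^2\le e^{\delta^2/(3s)}\|H_2\|_2^2\le e^{CL}\sqrt\eta .$$

By Markov's inequality, we may assume that the numerator in (15) has absolute value at most $e^{CL}\eta^{1/4}$ for all $\|u\|\le\delta$.

*Step 5: the denominator.* The representation of Step 1 and the bound (16) also apply to $f$. In that case $\Gamma_j=0$ and the measure $\nu=\nu_f$ is a probability measure. Jensen's inequality gives $\int\|b_j\|^2d\nu_f\le CL$ and

$$\log G(z)\ge\bar b^\top z-CL,\qquad\text{where }\bar b=\int b_j\,d\nu_f\text{ and }\|\bar b\|^2\le CL.$$

We may assume $\bar b^\top Z''\ge-\|\bar b\|\sqrt{2L}$. By (14), the denominator in (15) is then at least $e^{-CL}$ for all $\|u\|\le\delta$.

The ratio in (15) therefore has absolute value at most $e^{CL}\eta^{1/4}$. This is at most $e^{-L}$ under the hypothesis on $\eta$. ∎

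**Proof of Theorem 4.1.** Apply Proposition 3.4 and Lemma 3.5 with $\alpha/4$. With probability at least $1-\alpha/2$, every $x\in X+U$ with the stated margin has $\ell_Q(x)\ge1$, and hence

$$q_1(x)-q_0(x)\ge q_1(x)/2\ge e^{-C_1K}f(x)\tag{18}$$

for an absolute constant $C_1$. In case (a), the same event gives $f(x)\ge e^{-C_1K}f(X)$ on $X+U$.

Let $h=(\tilde q_1-\tilde q_0)-(q_1-q_0)$, so that $\|h\|_{L^1}\le\eta$. Take $L=C_2K$ with $C_2$ sufficiently large.

In case (a), every Gaussian with covariance $\succeq I$ is a location mixture, so Proposition 4.2 applies. It gives $\mathbb E[\max_{u\in U}|h(X+u)|/f(X)]\le e^{-L}$, and we use Markov's inequality.

In case (b), let $\mathcal A$ consist of the old and the fitted centers. The shifted components have $B=2D+D^2$, so $\|B\|_F\le2\varepsilon+\varepsilon^2<1/10$, and Proposition 4.3 applies.

In either case, with probability at least $1-\alpha/2$ we have $|h|<e^{-C_1K}f$ throughout $X+U$. Together with (18), this gives $\tilde q_1(x)>\tilde q_0(x)$.

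For the converse, exchange the labels of the two copies of $g_1$ in (12). The resulting model has $\tilde q_1=e^{-t-1}f_1<f_1\le\tilde q_0$ everywhere. Its error is at most $2\gamma\le e^{-cJ}$. ∎

## C Auxiliary Results

We use four standard facts.

- **(G1)** If $N$ is $\delta$-Lipschitz, then $\operatorname{Var}N(Z)\le\delta^2$, and $\mathbb Ee^{\lambda N(Z)}\le\exp(\lambda\mathbb EN(Z)+\lambda^2\delta^2/2)$ for all real $\lambda$ (Boucheron et al., 2013).
- **(G2)** A centered Gaussian vector $V$ with $\mathbb E\|V\|^2\le1/4$ satisfies $\mathbb Ee^{\|V\|^2}\le\sqrt2$. Indeed, in terms of the covariance eigenvalues, the expectation is $\prod_i(1-2\lambda_i)^{-1/2}\le(1-2\sum_i\lambda_i)^{-1/2}$.
- **(G3)** A polynomial $T$ of degree $m$ satisfies $(\mathbb ET(Z)^2)^{1/2}\le3^m\mathbb E|T(Z)|$. This follows from the hypercontractive bound $\|T\|_4\le3^{m/2}\|T\|_2$ (Janson, 1997) and Hölder's inequality.
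- **(G4)** If $g$ is smooth and $g,g^{(2m)}\in L^1(\mathbb R)$, then $\|g^{(m)}\|_{L^1}\le\frac\pi2\|g\|_{L^1}^{1/2}\|g^{(2m)}\|_{L^1}^{1/2}$. This is the $L^1$ form of Kolmogorov's inequality (Stein, 1957).

**Lemma C.1 (One component).** Let $D\succeq0$ and $\|v\|^2+\|D\|_F^2\le\varepsilon^2$, with $0<\varepsilon\le1/32$. There is a function $a\ge0$, depending on $(v,D)$, such that $\mathbb Ee^{a(Z)/8}\le2$ and

$$|W(z+u)|\le\varepsilon\big(a(z)+3\|u\|^2+1\big)\quad\text{for all }z,u\in\mathbb R^p.$$

*Proof.* Let $A=I-(I+D)^{-2}$ and $b=(I+D)^{-2}v$. Then $\|A\|_F\le2\|D\|_F$ and $\|b\|\le\|v\|$. Write $W=W_0+m$, where

$$W_0(z)=\tfrac12(z^\top Az-\operatorname{Tr}A)+b^\top z,\qquad m=\tfrac12\operatorname{Tr}A-\log\det(I+D)-\tfrac12\|(I+D)^{-1}v\|^2 .$$

For $d\ge0$, differentiation shows that $0\le\log(1+d)-\frac12(1-(1+d)^{-2})\le d^2$. Hence $|m|\le\varepsilon^2$.

Diagonalize $A$, and use $-y-\log(1-y)\le y^2$ for $|y|\le1/2$. For $\lambda=\pm1/(4\varepsilon)$, this gives

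$$\log\mathbb Ee^{\lambda W_0(Z)}=\sum_i\Big(\frac{-\lambda A_i-\log(1-\lambda A_i)}2+\frac{\lambda^2b_i^2}{2(1-\lambda A_i)}\Big)\le2\lambda^2\varepsilon^2=\frac18 .$$

Thus $\mathbb Ee^{|W_0(Z)|/(4\varepsilon)}\le2e^{1/8}$. By (G2), $\mathbb Ee^{\|AZ\|^2/(16\varepsilon^2)}\le\sqrt2$. Set

$$a(z)=|W_0(z)|/\varepsilon+\|Az\|^2/(4\varepsilon^2).$$

The Cauchy–Schwarz inequality gives $\mathbb Ee^{a(Z)/8}\le(2\sqrt2\,e^{1/8})^{1/2}\le2$.

Finally,

$$W(z+u)=m+W_0(z)+u^\top Az+b^\top u+\tfrac12u^\top Au.$$

The last three terms have absolute value at most $\|Az\|^2/(4\varepsilon)+\varepsilon\|u\|^2$, $\varepsilon(\|u\|^2+1/4)$ and $\varepsilon\|u\|^2$, respectively. Adding these bounds proves the claim. ∎

**Lemma C.2 (Localization).** Let $|\mathcal A|\le2n$, and let $Y=\xi^\circ+Z$ have density $f$, where $\xi^\circ\in\mathcal A$ is independent of $Z$. Let $\phi_j$ be Gaussian densities with covariance $\preceq2I$ and mean within distance 1 of a point $a_j\in\mathcal A$. Let $\mu\ge0$ have mass at most 2. For every $\beta>0$, with probability at least $1-2\beta$,

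$$\int\frac{\phi_j(Y)}{f(Y)}\,e^{\|a_j-\xi^\circ\|^2/32}\,\mu(dj)\le\frac{32n^2}{\beta^2}.$$

*Proof.* For $a\in\mathcal A$, define

$$N_a(y)=\max_{a'\in\mathcal A\setminus\{a\}}\frac{|(a'-a)^\top(y-a)|}{\|a'-a\|},$$

with an empty maximum equal to zero. The identity

$$\|a-a'\|^2=(a'-a)^\top(y-a)+(a-a')^\top(y-a')$$

shows that $\|a-a'\|\le N_a(y)+N_{a'}(y)$ for every $y$. The integral in the statement is therefore at most

$$e^{N_{\xi^\circ}(Y)^2/16}\cdot\int\frac{\phi_j(Y)}{f(Y)}e^{N_{a_j}(Y)^2/16}\mu(dj).$$

Under $\phi_j$, the variable $N_{a_j}$ is at most 1 plus the largest absolute value of at most $2n$ centered Gaussian variables, each of variance at most 2. By (G2),

$$\int\phi_j\,e^{N_{a_j}^2/16}\le2n\sqrt2\,e^{1/8}\le4n.$$

The same bound applies to $N_{\xi^\circ}(Y)$ given $\xi^\circ$. The two factors above thus have expectations at most $4n$ and $8n$. Applying Markov's inequality to each completes the proof. ∎
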